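\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cH}{\mathcal H}
\newcommand{\ty}{\tilde y}

\begin{document}
\title{An Exponential Quantum Speedup for Boosting\\ Domain-Partitioning Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A domain-partitioning weak learner splits the data into $C$ cells and leaves it to the booster to assign a confidence to each cell. Bera, Bhatia, Chani and Chatterjee gave a quantum booster for such learners whose cost is linear in $C$. They asked whether this factor can be reduced exponentially, and whether there are relevant hypothesis classes on which quantum boosting has an advantage.

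We study both questions for a table of classical data that is indexed by cell and has a random half of its labels hidden. Our algorithm, QCellBoost, boosts an agnostic weak learner in time independent of $C$ and polylogarithmic in the size of the table. It then outputs unlabeled rows together with predicted labels, and its error is within $\varepsilon$ of the best ensemble of bounded weight. On a family of tables with $O(\log C)$ categorical features, it is correct with probability $0.95$ after $\mathrm{polylog}(C)$ steps. Every classical algorithm with the same index needs $C^{\Omega(1)}$ queries to beat a coin toss by a constant, even on a single row of its own choice. This separation is unconditional.

It is essential that the algorithm draws the row itself. On the same tables, labeling a prescribed row takes $C^{\Omega(1/\log\log C)}$ quantum queries. Finally, for tables described by circuits, estimating the training loss of least-squares boosting is BQP-complete.
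\end{abstract}

\section{Introduction}
Boosting builds an accurate predictor from a sequence of weak hypotheses. Often a weak hypothesis is a partition of the data, such as the leaves of a tree or the values of a categorical feature, and the booster fits one real number per cell~\cite{SS99,Fri01}. The number $C$ of cells can be enormous. A user identifier, a product identifier and a search phrase each define a partition with millions of cells.

Writing down one confidence per cell takes time $C$ on any computer. However, a quantum booster does not have to write them down. Fitting all cells by least squares is an orthogonal projection, and a quantum computer can apply it to a superposition of the whole data set. We show that this suffices to train an ensemble and to use it on unlabeled data. We also show that no classical method, whether based on boosting or not, can do the same.

\subsection{Related Work}
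Arunachalam and Maity~\cite{AM20} gave the first quantum booster with a proven speedup. It was improved by Izdebski and de Wolf~\cite{IdW} and by Abbas et al.~\cite{ACNW}. Bera et al.~\cite{BBCC} extended quantum boosting to partitions by estimating the two label weights of each cell separately. Their conclusion raises the two questions studied here. Table~\ref{tab} lists these bounds, all of which are polynomially related to the classical ones.

\begin{table}[h]
\centering\small
\caption{Quantum boosters for a weak learner with edge $\gamma$, cost $Q$ and VC-dimension $d$, at constant error. The first four assume a PAC weak learner and return an explicit hypothesis. The last assumes an agnostic weak learner and an index, and competes with ensembles of weight $B$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}\hline
\textbf{Algorithm}&\textbf{Query complexity}&\textbf{Remarks}\\\hline
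QAdaBoost~\cite{AM20}&$\tilde O(\sqrt d\,Q^{1.5}/\gamma^{11})$&binary\\
QSmoothBoost~\cite{IdW}&$\tilde O(\sqrt d/\gamma^5+Q/\gamma^4)$&binary\\
QuantumBoost~\cite{ACNW}&$\tilde O(Q/\gamma^4)$&binary\\
QRealBoost~\cite{BBCC}&$\tilde O(\sqrt d\,C\,Q/\gamma^9)$&$C$ cells\\
QCellBoost (this work)&$\tilde O(B^2Q/\gamma^4)$&any number of cells, samples labeled rows\\\hline
\end{tabular}
\end{table}

Quantum agnostic boosting was studied in~\cite{CTB24,ADGO}. The closest to our algorithm is that of Arunachalam et al.~\cite{ADGO}, which also passes a projected residual state to the weak learner. It removes one explicitly known direction per round, whereas we remove a $C$-dimensional subspace and never learn the coefficients.

The components of our algorithm are known. The update is the relaxed greedy algorithm~\cite{BCDD}. The reflections are those of Szegedy's walk~\cite{Sze04}, combined as in~\cite{CW12}. Products of projections appear in the quantum Kaczmarz method~\cite{SX20}, and a fixed linear model can be fitted by the methods of~\cite{HHL,WBL}.

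The idea of projecting a randomly subsampled data set and sampling from the result comes from the recommendation algorithm of Kerenidis and Prakash~\cite{KP17}. Tang~\cite{Tang} showed that their low-rank model admits a comparable classical algorithm. Our main contribution is to prove that ensembles of partitions admit the quantum algorithm and no classical one. The lower bound concerns the learning task itself, and unlike~\cite{LAT} it needs no cryptographic assumption. In spirit it is related to the welded-tree separations~\cite{Weld,BCG} and to lower bounds for estimating spectra from random walks~\cite{JMSS}.

\subsection{Our work}
The input is a table of $M$ rows with labels $y_i\in\{\pm1\}$, each hidden independently with probability $1/2$. Let $U$ be the set of hidden rows. For each partition in a class $\cH$, an index lists the rows of each cell. We write $\opt_B$ for the error of the best ensemble of weight $B$. Section~\ref{sec:prelim} has the definitions.

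\begin{algorithm}[t]
\caption{The QCellBoost algorithm.}\label{alg}
\begin{algorithmic}[1]\small
\Statex \textbf{Input:} an indexed table, an $(\alpha,\gamma)$-weak learner $A$ for $\cH$, and parameters $B,\varepsilon$.
\State \textbf{Initialize:} $\eta=\frac{\gamma^2}{24B}$, $\;T=\lceil\frac1\eta\ln\frac8{\varepsilon^3}\rceil$, $\;\nu=\frac{\varepsilon^3\eta^2}{100}$, and minimum cell size $s=\lceil\frac2{\nu^2}\ln(600M|\cH|^2)\rceil$.
\State Let $\ty$ be $2y$ on visible rows and $0$ on hidden rows. Let $F_0=0$.
\For{$t=1$ to $T$}
\State Prepare $Q$ copies of $\ket{\ex(\rho_t)}$, where $\rho_t=\ty-(1-\eta)F_{t-1}$.
\State Run $A$ on them to obtain a partition $h_t$.
\State Define $F_t=(1-\eta)F_{t-1}+\Pi_{h_t}\rho_t$.\Comment{only the name of $h_t$ is stored}
\EndFor
\State Compute an estimate $\hat\lambda$ of $\|F_T\|_U$ with additive error $\varepsilon^3/8$ and confidence $0.99$.
\State Set $\kappa=1/\hat\lambda$ if $\hat\lambda\ge3\varepsilon^2/4$, and $\kappa=0$ otherwise.
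\State \textbf{Output:} a procedure that prepares $\ket{\ex_U(\kappa F_T)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence and complexity of QCellBoost]\label{thm:main}
Let $0<\varepsilon\le1/2$, $B\ge1$, $0<\gamma\le\alpha\le\varepsilon^3/(4B)$ and $M\ge s$. Let $A$ be an $(\alpha,\gamma)$-weak learner with sample complexity $Q$ and failure probability $\delta$. For every table, with probability at least $0.98-T\delta$ over $U$ and the run, the output state of Algorithm~\ref{alg} has two properties.
\begin{enumerate}
\item Measuring it gives a hidden row and a label that is wrong with probability at most $\opt_B+\varepsilon$.
\item Its inner product with $|U|^{-1/2}\sum_{i\in U}\ket{i,y_i}$ is at least $1-\opt_B-\varepsilon$.
\end{enumerate}
Training makes $T=O(B\gamma^{-2}\log(1/\varepsilon))$ calls to $A$ and uses $\tilde O(QT^2+T\poly(1/\varepsilon))$ further queries and gates in expectation. Each copy of the output costs $\tilde O(T\poly(1/\varepsilon))$. Here $\tilde O$ hides polylogarithmic factors in $M,Q,T$.
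\end{theorem}

By the second property, the row is nearly uniform in $U$ when $\opt_B+\varepsilon$ is small. The next two results concern one family of random tables, defined in Section~\ref{sec:lower}. They have $n+1$ partitions with $C=2^{\Theta(n)}$ cells each, and $M=C\cdot\poly(n)$ independent and identically distributed rows.

\begin{theorem}[Exponential speedup]\label{thm:sep}
On these tables, QCellBoost outputs a hidden row and its correct label with probability at least $0.95$. It uses $\poly(n)$ queries and gates, including those of its weak learner. Every classical algorithm making at most $2^{n/2}=C^{\Omega(1)}$ queries succeeds with probability at most $1/2+o(1)$, however it chooses the row.
\end{theorem}

\begin{theorem}[Prescribed rows remain hard]\label{thm:eval}
There is a constant $c>0$ with the following property. On the same tables, conditioned on row $1$ being hidden, a quantum algorithm making at most $2^{cn/\log n}$ queries predicts $y_1$ with probability at most $1/2+o(1)$.
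\end{theorem}

In the terminology of~\cite{KMR}, a quantum booster can therefore remove $C$ if it returns a \emph{generator} of labeled examples, and cannot if it must return an \emph{evaluator}. Our last result does not involve oracles.

\begin{theorem}[Completeness]\label{thm:bqp}
Suppose that all labels are visible, and that the labels and the indexes of $h_1,\dots,h_T$ are given by classical circuits. Estimating the training loss $\|(I-\Pi_{h_T})\cdots(I-\Pi_{h_1})y\|^2$ of least-squares boosting to inverse polynomial additive error is complete for promise BQP.
\end{theorem}

\subsection{Techniques}
\begin{itemize}
\item \textbf{No confidences are estimated.} The residual $\rho_t$ is a convex combination of products of projections applied to $\ty$. A circuit of length $\tilde O(t)$ prepares it with constant success probability, and no estimation errors accumulate.
\item \textbf{Labels come from interference.} Interfering the ensemble with the uniform superposition turns its sign into a label. The error is then determined by the angle between the ensemble and $y$, which least squares minimizes. This is why the error is $\opt_B+\varepsilon$ with no constant factor lost.
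\item \textbf{The label is shared along a chain.} In the hard table each cell has a secret value, and the values of a row's cells telescope to its label. Only the first value is correlated with the label. Moving from a row to another row of the same cell carries information one step along the chain and halves it. A classical exploration therefore cannot see the far end.
\item \textbf{One row has little influence.} The same halving lets us flip the label of a prescribed row while changing each oracle entry with tiny probability. A hybrid argument then gives the quantum lower bound.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{Learning from an indexed table}
Let $\xi_1,\dots,\xi_M$ be independent uniform signs and $U=\{i:\xi_i=-1\}$, so that $\ty=(1+\xi)y$. The \emph{label oracle} returns $y_i$ for $i\notin U$ and $\bot$ for $i\in U$. The class $\cH$ is a set of partitions of $[M]$, fixed before $\xi$ is drawn. The \emph{index} of $h\in\cH$ maps $(i,r)$ to the $r$-th smallest row in the cell of row $i$, or to $\bot$ if there is none. Quantum algorithms may query these oracles in superposition.

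For $f,g\in\mathbb R^M$ put $\ip fg=\frac1M\sum_if_ig_i$, $\|g\|^2=\ip gg$ and $\|g\|_1=\frac1M\sum_i|g_i|$. A subscript $U$ means that the average is taken over $U$.

\subsubsection{Quantum examples for real-valued functions}
Let $\ket g=M^{-1/2}\sum_ig_i\ket i$, a vector of length $\|g\|$. A label qubit has basis $\ket{+1},\ket{-1}$, and we write $\ket{\mathsf e},\ket{\mathsf o}=(\ket{+1}\pm\ket{-1})/\sqrt2$. With $\mathbf 1$ the all-ones function, define
\begin{equation}\label{eq:ex}
\ket{\ex(g)}=\frac{\ket{\mathbf1}\ket{\mathsf e}+\ket g\ket{\mathsf o}}{\sqrt{1+\|g\|^2}}
=\sum_i\ket i\,\frac{(1+g_i)\ket{+1}+(1-g_i)\ket{-1}}{\sqrt{2M(1+\|g\|^2)}}.
\end{equation}
For $g=y$ this is the usual quantum example $M^{-1/2}\sum_i\ket{i,y_i}$. The state $\ket{\ex_U(g)}$ is defined in the same way on the rows of $U$.

\subsection{Boosting using domain-partitioning hypotheses}
A \emph{confidence function} for $h$ is constant on each cell and zero on cells with fewer than $s$ rows. Let $\Pi_h$ be the orthogonal projection onto these functions. It replaces $g$ by its mean on each cell of size at least $s$, and by zero elsewhere. An \emph{ensemble of weight $B$} is a sum $G=\sum_j\varphi_j$ of confidence functions for partitions in $\cH$ with $\sum_j\|\varphi_j\|_\infty\le B$. Define
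\[
\opt_B=\min\Big\{\tfrac12\big(1-\ip yG\big):\ G\text{ is an ensemble of weight }B,\ \|G\|\le1\Big\}.
\]
If $G$ takes values $\pm1$, the expression is its error rate. Small cells hold at most $Cs$ rows per partition, so ignoring them changes $\opt_B$ by at most $B\sqrt{Cs/M}$.

\begin{definition}
An $(\alpha,\gamma)$-weak learner receives $Q$ copies of $\ket{\ex(g)}$, where $\|g\|\le2$, and returns some $h\in\cH$. If $\|\Pi_{h^*}g\|_1\ge\alpha$ for some $h^*\in\cH$, then $\|\Pi_hg\|\ge\gamma$ with probability at least $1-\delta$.
\end{definition}

Measuring~\eqref{eq:ex} gives a classical labeled example. Let $W^j_\pm$ be the probability that it lies in cell $j$ with label $\pm1$. Summing over cells of size at least $s$ gives $\sum_j|W_+^j-W_-^j|=2\|\Pi_hg\|_1/(1+\|g\|^2)$. Thus an ordinary agnostic weak learner~\cite{KK09} for the $\{0,\pm1\}$-valued confidence functions satisfies the definition, up to constant factors.

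For small $\cH$ there is a generic weak learner. The measurement $\Pi_h\otimes\ket{\mathsf o}\langle\mathsf o|$ accepts with probability $\|\Pi_hg\|^2/(1+\|g\|^2)$. Try each $h$ on $O(\alpha^{-2}\log(|\cH|/\delta))$ copies and return the one accepted most often. By the Chernoff bound, this \emph{exhaustive learner} is $(\alpha,\alpha/2)$-weak.

\section{Quantum algorithm for boosting}
\subsection{Explanation of QCellBoost}
\subsubsection{Preparing quantum examples}
Write $\Pi_t=\Pi_{h_t}$. The update rule gives $\rho_1=\ty$ and
\begin{equation}\label{eq:rec}
\rho_{t+1}=\eta\ty+(1-\eta)(I-\Pi_t)\rho_t,\qquad F_t=\ty-(I-\Pi_t)\rho_t .
\end{equation}
In particular $\|\rho_t\|\le2$. We say that a circuit \emph{encodes} $g$ if the component of its output with all ancillas zero is $\ket g$.

\begin{claim}\label{clm:circuit}
The measurement $\{\Pi_h,I-\Pi_h\}$ can be performed coherently with $\mathrm{polylog}(M)$ queries and gates. The functions $\rho_t/2$ and $F_t/4$ can be encoded with $\tilde O(t)$ queries and gates.
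\end{claim}

Suppose that $g/a$ is encoded. Prepare the label qubit proportional to $\ket{\mathsf e}+a\ket{\mathsf o}$. Prepare $\ket{\mathbf1}$ on the first branch, run the encoding on the second, and measure the ancillas. This yields $\ket{\ex(g)}$ with probability at least $1/(1+a^2)$.

\subsubsection{Training with half of the labels}
The algorithm fits $\ty=y+\xi y$. The noise $\xi y$ is as large as the signal, but no partition detects it.

\begin{claim}\label{clm:conc}
With probability at least $0.99$, for all $h,h'\in\cH$,
\[
|\ip\xi{\mathbf1}|\le\nu,\qquad\|\Pi_h(\xi y)\|\le\nu,\qquad\|\Pi_h\,\mathrm{diag}(\xi)\,\Pi_{h'}\|_{\rm op}\le\nu .
\]
\end{claim}

\begin{claim}\label{clm:loss}
Suppose that these bounds hold and that no call to $A$ fails. Then $\|y-F_T\|_U^2\le\|y-G\|^2+\varepsilon^3$ for every ensemble $G$ of weight $B$ with $\|y-G\|\le1$.
\end{claim}

The three claims are proved in Appendix~\ref{app}.

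\subsection{Proof of correctness}
With probability at least $0.98-T\delta$, Claim~\ref{clm:loss} applies and $\hat\lambda$ is accurate. Let $G$ attain $\opt_B$ and put $c=\ip yG=1-2\opt_B\in[0,1]$. Then $\|y-cG\|^2\le1-c^2$. Write $\lambda=\|F_T\|_U$ and $\ip y{F_T}_U=\lambda\chi$ with $|\chi|\le1$. Claim~\ref{clm:loss} for $cG$ gives
\begin{equation}\label{eq:cos}
2\lambda\chi\ge c^2+\lambda^2-\varepsilon^3 .
\end{equation}
Put $\theta=\kappa\lambda$. By~\eqref{eq:ex}, the error probability and the inner product in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:two}
\frac12-\frac{\theta\chi}{1+\theta^2}\qquad\text{and}\qquad\frac{1+\theta\chi}{\sqrt{2(1+\theta^2)}} .
\end{equation}

If $\kappa=0$, then $\lambda\le\varepsilon^2$, and~\eqref{eq:cos} gives $c\le2\varepsilon$. Hence $\opt_B+\varepsilon\ge1/2$. The two quantities equal $1/2$ and $1/\sqrt2$, which suffices.

Otherwise $\lambda\ge\varepsilon^2/2$ and $|\theta-1|\le\varepsilon/2$. Since $c^2+\lambda^2\ge2c\lambda$, inequality~\eqref{eq:cos} gives $\chi\ge c-\varepsilon$. Both expressions in~\eqref{eq:two} are $1$-Lipschitz in $\theta$, and at $\theta=1$ they equal $(1-\chi)/2$ and $(1+\chi)/2$. So the first is at most $\opt_B+\varepsilon$ and the second is at least $1-\opt_B-\varepsilon$.

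\subsection{Complexity Analysis}
A copy of $\ket{\ex(\rho_t)}$ takes at most five attempts in expectation, each of cost $\tilde O(t)$. The loop therefore costs $\tilde O(QT^2)$.

Measuring the encoding of $F_T/4$ gives zero ancillas and a hidden row with probability $\frac{|U|}{16M}\lambda^2$. The ratio $|U|/M$ is at least $1/3$ by Claim~\ref{clm:conc} and can be estimated by sampling. Thus $\poly(1/\varepsilon)$ runs give $\hat\lambda$.

For the output we use $a=4\kappa=O(\varepsilon^{-2})$ and also test that the row is hidden. An attempt succeeds with probability $\Omega(\varepsilon^4)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Lower bounds}\label{sec:lower}
Let $\sigma=n^2$, $\tau=1/n$, $N=2^{Kn}$ and $D=n^{K'}$, where $K,K'$ are large integer constants. A \emph{record} is drawn from the following distribution $P$. Take a uniform sign $y$ and independent Gaussians $z_0,\dots,z_{n-1}\sim\mathcal N(0,\sigma^2)$ and $w_0,\dots,w_n\sim\mathcal N(0,\tau^2)$. Put $z_{-1}=-y$ and $z_n=0$. The \emph{values} of the record are
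\[
u_k=z_k-z_{k-1}+w_k\quad(0\le k\le n),\qquad\text{so that}\qquad\sum_ku_k=y+\sum_kw_k .
\]
The record also has $n+1$ independent uniform \emph{salts} in $[N]$.

For each $k$, cut the real line into $N$ intervals, called \emph{bins}, of equal probability under the law of $u_k$. Two records share a cell of the $k$-th partition if they have the same $k$-th bin and the same $k$-th salt. So there are $C=N^2$ cells, each of probability $1/C$. The table consists of $M=DC$ independent records. Algorithms see only the label oracle and the indexes.

The \emph{null} distribution $P'$ is defined in the same way, except that $z_n$ is an independent $\mathcal N(0,\sigma^2)$ variable.

\begin{claim}\label{clm:instance}
Under $P$, with probability $1-o(1)$, we have $\opt_{n^4}=o(1)$ for every $s\le D/2$. Under $P'$, no algorithm outputs a hidden row and its label with probability above $1/2+o(1)$, whatever its number of queries.
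\end{claim}

\begin{claim}\label{clm:indist}
A classical algorithm making $2^{n/2}+1$ queries distinguishes $P$ from $P'$ with advantage $o(1)$, even if it knows $U$ and may query hidden labels.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Run Algorithm~\ref{alg} with $B=n^4$, $\varepsilon=0.01$ and the exhaustive learner, taking $\alpha=\varepsilon^3/(4B)$ and $\delta=0.01/T$. Since $\log M=O(n)$, the cost and $s$ are bounded by polynomials in $n$ whose degrees do not depend on $K'$. Choose $K'$ so that $D\ge2s$. Theorem~\ref{thm:main} and Claim~\ref{clm:instance} give success probability at least $0.96-o(1)$.

Given a classical algorithm, check its answer with one more query. Under $P'$ the check passes with probability at most $1/2+o(1)$. By Claim~\ref{clm:indist}, the same holds under $P$.
\end{proof}

These two claims and Theorems~\ref{thm:eval} and~\ref{thm:bqp} are proved in Appendix~\ref{app}.

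\section{Conclusions}
For indexed tables, the dependence of quantum boosting on the number of cells can be removed, and the resulting advantage over all classical learners is exponential. The advantage belongs to the booster, since the weak learner in Theorem~\ref{thm:sep} only tries each of $n+1$ partitions.

The result has three limits. First, the output is a sampler, and Theorem~\ref{thm:eval} shows that this cannot be avoided. Second, the index must be supplied. It does not depend on the labels, but building it for an unstructured partition takes a pass over the table. Third, we use squared loss and an agnostic weak learner. We do not obtain arbitrarily small error from the PAC weak-learning assumption alone, as RealBoost does. Whether a sampler can do so in time $\poly(1/\gamma,\log C)$ remains open.

\appendix
\section{Proofs}\label{app}
\subsection{Two standard tools}
\begin{theorem}[Matrix Rademacher series {\cite[Theorem 4.1.1]{Tropp}}]\label{thm:tropp}
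Let $X_i$ be fixed $d_1\times d_2$ matrices such that $\sum_iX_iX_i^{\mathsf T}$ and $\sum_iX_i^{\mathsf T}X_i$ have operator norm at most $v$. For independent uniform signs $\xi_i$, we have $\Pr[\|\sum_i\xi_iX_i\|_{\rm op}\ge\nu]\le(d_1+d_2)e^{-\nu^2/(2v)}$.
\end{theorem}

\begin{theorem}[Hybrid argument~\cite{BBBV}]\label{thm:bbbv}
Let $O$ be a fixed oracle. Let $O'$ be a random oracle that differs from $O$ on each given input with probability at most $p$. The acceptance probabilities of a $q$-query quantum algorithm on $O$ and on $O'$ differ by at most $2q\sqrt p$.
\end{theorem}

\subsection{Proof of Claim~\ref{clm:circuit} (circuits)}
From $i$, the index and binary search give the first row $j$ of its cell, the size $m$ of the cell and the rank $r$ of $i$. A query at $(j,r)$ erases $i$. So $\ket i\mapsto\ket{j,m}\ket r$ costs $O(\log M)$ queries. In these coordinates, $\Pi_h$ tests whether $m\ge s$ and the last register is the uniform superposition over $[m]$. We record the result in a fresh ancilla and undo the change of coordinates. The rotations involved can be approximated to negligible error with polylogarithmic overhead.

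Unrolling~\eqref{eq:rec} gives
\[
\rho_t=\sum_{j=1}^tp_j\,(I-\Pi_{t-1})\cdots(I-\Pi_j)\,\ty,\qquad p_1=(1-\eta)^{t-1},\quad p_j=\eta(1-\eta)^{t-j}\ \ (j\ge2).
\]
The weights sum to $1$. The function $\ty/2$ has values in $\{0,\pm1\}$ and is encoded with two label queries. Prepare a clock $\sum_j\sqrt{p_j}\ket j$. For $l=1,\dots,t-1$, apply the test for $\Pi_l$ controlled on $j\le l$. Finally invert the preparation of the clock. The component with all ancillas zero is $\ket{\rho_t/2}$.

One more test encodes $(I-\Pi_t)\rho_t/2$. One more control qubit takes half the difference of $\ty/2$ and this function, which is $F_t/4$.\qed

\subsection{Proof of Claim~\ref{clm:conc} (the noise is not detected)}
By Hoeffding's inequality, an average of at least $s$ independent uniform signs exceeds $\nu$ in absolute value with probability at most $2e^{-s\nu^2/2}$. Apply this to $\xi$ on the whole table, and to $\xi y$ on each of the at most $M|\cH|$ cells of size at least $s$. This gives the first two bounds.

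For the third, use the normalized indicators of these cells as orthonormal bases for the ranges of $\Pi_h$ and $\Pi_{h'}$. The operator becomes $\sum_i\xi_iX_i$. If row $i$ lies in cells of sizes $m,m'\ge s$, then $X_i$ has the single nonzero entry $1/\sqrt{mm'}$. Otherwise $X_i=0$. Both $\sum_iX_iX_i^{\mathsf T}$ and $\sum_iX_i^{\mathsf T}X_i$ are diagonal with entries at most $1/s$. By Theorem~\ref{thm:tropp} and a union bound, the total failure probability is at most $6M|\cH|^2e^{-s\nu^2/2}\le0.01$.\qed

\subsection{Proof of Claim~\ref{clm:loss} (loss on the hidden rows)}
Put $L_t=\|y-F_t\|^2$ and $L_G=\|y-G\|^2$. Fix $t$ and let $g=y-(1-\eta)F_{t-1}$, so that $\rho_t=g+\xi y$. Since $y-F_t=(I-\Pi_t)g-\Pi_t(\xi y)$,
\[
L_t\le\|g\|^2-\|\Pi_tg\|^2+\nu^2 .
\]
Write $g=v+\eta G$ with $v=(1-\eta)(y-F_{t-1})+\eta(y-G)$. Then $\|g\|^2\le\|v\|^2+2\eta\ip gG$. Bounding $\|v\|^2$ by convexity gives
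\begin{equation}\label{eq:step}
L_t\le(1-\eta)L_{t-1}+\eta L_G+\big(2\eta\ip gG-\|\Pi_tg\|^2\big)+\nu^2 .
\end{equation}
Also $\ip gG\le B\max_h\|\Pi_hg\|_1\le B(\max_h\|\Pi_h\rho_t\|_1+\nu)$.

If the last maximum is below $\alpha$, the bracket in~\eqref{eq:step} is at most $2\eta B(\alpha+\nu)$. Otherwise $\|\Pi_t\rho_t\|\ge\gamma$, so $\|\Pi_tg\|\ge\gamma/2$. As $\ip gG\le3B$, the bracket is then at most $6\eta B-\gamma^2/4=0$. Iterating from $L_0=1$,
\[
L_T\le L_G+2B(\alpha+\nu)+\nu^2/\eta+e^{-\eta T}\le L_G+0.65\,\varepsilon^3 .
\]

Next, $F_T=\sum_t(1-\eta)^{T-t}\Pi_t\rho_t$ is a sum of confidence functions whose norms $\|\cdot\|$ add up to at most $2/\eta$. Expanding the square and using the three bounds of Claim~\ref{clm:conc},
\[
|\ip\xi{(y-F_T)^2}|\le\nu+4\nu/\eta+4\nu/\eta^2\le0.09\,\varepsilon^3 .
\]
Therefore
\[
\|y-F_T\|_U^2=\frac{\ip{\mathbf1-\xi}{(y-F_T)^2}}{\ip{\mathbf1-\xi}{\mathbf1}}\le\frac{L_G+0.74\,\varepsilon^3}{1-\nu}\le L_G+\varepsilon^3 .
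\]
This proves the claim.\qed

\subsection{Proof of Claim~\ref{clm:instance} (the two kinds of table)}
Put $b=5\sigma\sqrt n$ and $\omega=2^{-n}$. Under both $P$ and $P'$, each $u_k$ has density $e^{-O(n)}$ or more throughout $[-14b,14b]$. We fix $K\ge4$ so large that every bin meeting $[-13b,13b]$ has width at most $\omega$. By the Chernoff bound, with probability $1-o(1)$ every cell has between $D/2$ and $2D$ rows.

Consider $P$. Give a cell of the $k$-th partition the confidence $\beta_k$ equal to the midpoint of its bin if the bin meets $[-b,b]$, and zero otherwise. Then
\[
\mathbb E(u_k-\beta_k)^2\le\omega^2+\mathbb E\big[u_k^2\,;\,|u_k|>b\big]=2^{-\Omega(n)}.
\]
The ensemble $G=\sum_k\beta_k$ has weight at most $(n+1)(b+1)\le n^4$. Since $\sum_kw_k$ has variance $O(1/n)$, we get $\mathbb E\|y-G\|^2=O(1/n)$. By Markov's inequality, $G/\max(1,\|G\|)$ shows that $\opt_{n^4}=o(1)$ with probability $1-o(1)$.

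Now consider $P'$, and condition on the values and salts of all rows. The hidden labels are then independent of each other and of the oracles. For one row, let $S$ be the vector of partial sums $S_k=y+z_k+\sum_{j\le k}w_j$. Given $y$, it is Gaussian with mean $(y,\dots,y)$ and covariance $\Sigma\succeq\sigma^2I$. The posterior log-odds of $y$ are $2(1,\dots,1)\Sigma^{-1}S$. Their absolute value is at most $2(n+1)\max_k|S_k|/\sigma^2$. With probability $1-o(1)$, all $M=2^{O(n)}$ rows have $\max_k|S_k|=O(\sigma\sqrt n)$. All log-odds are then $O(n^{-1/2})$.\qed

\subsection{Exploring a random table}\label{sec:explore}
This subsection applies to both $P$ and $P'$. An \emph{exploration} is an adaptive sequence of operations of two kinds. It can reveal a row. It can also \emph{open} a cell of a revealed row, which reveals all rows of that cell. Two operations suffice to answer a query. If a row was found by opening a cell of the $k$-th partition, we call its coordinates other than $k$ \emph{free}. All coordinates of a directly revealed row are free.

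In the \emph{ideal process}, a directly revealed row receives an independent record. When a new cell is opened, each unrevealed row joins it independently with probability $1/C$ and receives a record conditioned to lie in that cell. The cell consists of these rows and the row from which it was opened.

\begin{claim}\label{clm:ideal}
For at most $2^n$ operations, the true and ideal processes are at total variation distance $o(1)$.
\end{claim}
\begin{proof}
In the true process, the unrevealed rows are independent and conditioned to avoid the opened cells. Because of the salts, an unconditioned record hits an opened cell with probability at most $\zeta=2^n/N$. The same holds for a record conditioned to lie in a new cell. So revealing a row contributes at most $\zeta$ to the distance. Opening a cell contributes $O(\zeta/C)$ per unrevealed row, or $O(D\zeta)$ in all. The sum over all operations is $o(1)$.

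The only other discrepancy is that an already revealed row may lie in the new cell. This requires a free salt to repeat an earlier salt. With probability $1-o(1)$, each operation reveals at most $2D$ rows. A repetition then has probability at most $(n+1)(2D2^n)^2/N=o(1)$.
\end{proof}

We now describe how to draw a record in a given cell of the $k$-th partition. First draw $v$ from the law of $u_k$ within the bin. Next draw a \emph{fresh} record with values $\bar u_j$. If $k\ge1$, its label is uniform, because $y$ is independent of $u_k$. If $k=0$, its label is drawn from the posterior
\begin{equation}\label{eq:post}
\Pr[y=1\mid u_0=v]=\tfrac12\Big(1+\tanh\frac v{\sigma^2+\tau^2}\Big).
\end{equation}
Set the $k$-th salt to that of the cell, put
\begin{equation}\label{eq:cond}
u_k=v,\qquad u_{k\pm1}=\bar u_{k\pm1}-a_k(v-\bar u_k),\qquad a_k=\frac{\sigma^2}{\mathrm{Var}(u_k\mid y)},
\end{equation}
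and keep the label and all other values and salts. This is the formula for Gaussian conditioning, since given $y$ the values have a tridiagonal covariance with off-diagonal entries $-\sigma^2$. We have $a_k\le1/2$ for $0<k<n$, and $a_0,a_n\le1$.

Call a fresh record \emph{typical} if all $|z_j|\le2\sigma\sqrt n$ and all $|w_j|\le2\tau\sqrt n$. Its values are then at most $b-2$ in absolute value. In $O(2^{n/2})$ operations, all fresh records are typical with probability $1-o(1)$. In that event every free value satisfies
\begin{equation}\label{eq:size}
|u_0|,|u_n|\le8b,\qquad|u_k|\le12b\quad(0<k<n).
\end{equation}
This follows by induction. Opening a cell with $0<k<n$ gives $|v|\le13b$, so the neighboring values are at most $b+14b/2=8b$. Opening one with $k\in\{0,n\}$ gives $|v|\le9b$, so the neighboring value is at most $11b$. In particular, every opened bin has width at most $\omega$.

\subsection{Proof of Claim~\ref{clm:indist} (classical lower bound)}
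By Claim~\ref{clm:ideal}, it suffices to couple the ideal processes for $P$ and $P'$. Use the same set $U$ and the same decisions about which rows join a cell. Use the same fresh records apart from $z_n$, and couple the labels in~\eqref{eq:post} maximally. The algorithm sees the same transcript until two labels differ. We show that until then, provided the fresh records are typical, corresponding free values satisfy
\[
|u_k-u_k'|\le\Delta_k:=24\,b\,(3/2)^{k-n+1}.
\]
For $k\ge n-1$ this follows from~\eqref{eq:size}. The fresh values agree at all coordinates below $n$, so we need only check the changes made by~\eqref{eq:cond}. When a cell of the $k$-th partition is opened, $|v-v'|\le\Delta_k+2\omega\le\frac43\Delta_k$.
\begin{itemize}
\item If $k=n$, only coordinate $n-1$ is changed, and it is already covered.
\item If $0<k<n$, the neighboring values at coordinates below $n$ differ by at most $\frac23\Delta_k=\Delta_{k-1}\le\Delta_{k+1}$.
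\item If $k=0$, the labels differ with probability at most $|v-v'|/(2\sigma^2)\le\Delta_0$. If they agree, the values at coordinate $1$ differ by at most $\frac43\Delta_0\le\Delta_1$.
\end{itemize}
With probability $1-o(1)$, only $O(D2^{n/2})$ rows are revealed. So some pair of labels differs with probability at most $o(1)+O(D2^{n/2}\Delta_0)=o(1)+\poly(n)(2\sqrt2/3)^n=o(1)$.\qed

\subsection{Proof of Theorem~\ref{thm:eval} (prescribed rows)}
Let $\ell$ be the largest integer with $(2(n+1)D)^{\ell+1}\le2^{n/2}$, so $\ell=\Theta(n/\log n)$. Consider an algorithm making $q\le(3/2)^{\ell/4}$ queries. We show that its output has nearly the same law for $y_1=1$ and for $y_1=-1$.

\paragraph{Detaching a tree.}
Reveal row $1$, and open all cells of all rows at depth less than $\ell$ in breadth-first order. By Claim~\ref{clm:ideal} we may use the ideal process. With probability $1-o(1)$, it produces a tree with at most $2^{n/2}$ rows and opened cells. Call the rows at depth $\ell$ \emph{leaves}. Complete the table by drawing the other rows from $P$, and redrawing each one until it avoids the opened cells. Let $O$ be the resulting oracle, comprising the label oracle and all indexes.

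Let $O^\circ$ be the oracle obtained by skipping the redraws and treating each opened cell as a separate cell containing only its tree rows. With probability $1-o(1)$, all cells of $O^\circ$ have at most $3D$ rows. The oracle $O^\circ$ does not depend on the salts of the opened cells, so we fix everything except these salts and the redraws.

A given row is redrawn with probability at most $2^{n/2}/N$. It then lands in a given cell with probability at most $2/C$. A label entry changes only if its row is redrawn, and an index entry changes only if its cell loses or gains a row. So each entry of $O$ differs from that of $O^\circ$ with probability at most $5D2^{n/2}/N\le2^{-n}$. By Theorem~\ref{thm:bbbv}, we may replace $O$ by $O^\circ$.

\paragraph{Flipping the root.}
Let $m=\lfloor n/2\rfloor$. Given a root record with $y=1$, form a second one by setting $y=-1$ and adding $2$ to $z_0,\dots,z_{m-1}$. Its law is within total variation distance $O(\sqrt n/\sigma)=o(1)$ of $P$ conditioned on $y=-1$. The values of the two records agree, except that $u_m$ differs by $2$.

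Grow both trees with the same shape and the same fresh records. Use the same $v$ whenever the parent values agree. Use the same set $U$ and the same rows outside the tree. Assume that the fresh records are typical.

At depth $d\le\ell$, the free values differ only at coordinates within distance $d$ of $m$, and by at most $\delta_d=2(2/3)^d$. Indeed, such coordinates lie strictly between $0$ and $n$. So~\eqref{eq:cond} bounds the next difference by $(\delta_d+2\omega)/2\le\delta_{d+1}$. Coordinate $0$ is never affected, and hence all labels other than the hidden label $y_1$ agree.

\paragraph{Matching the leaves.}
At a leaf, at most two free values differ. Suppose that $u_j$ in the first tree exceeds $u_j$ in the second by $t$, where $|t|\le\delta_\ell$. The fresh noise $w_j$ of this leaf is independent of $t$ and enters no other value. Let $\phi$ be its density.

In the second tree, replace $w_j$ by $w_j+t$ with probability $\min\{1,\phi(w_j+t)/\phi(w_j)\}$. The resulting subprobability density is at most $\phi$. In the remaining case, draw the new noise so as to make its overall density $\phi$. Since $|w_j|\le2\tau\sqrt n$, the replacement succeeds with probability $1-O(n^{3/2}\delta_\ell)$, conditionally on the entire first table.

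If all free values of a leaf now agree, keep its free salts. Otherwise draw them anew. Conditionally on the first table, a given cell of $O^\circ$ loses a row with probability $O(Dn^{3/2}\delta_\ell)$. It gains a row with probability at most $2^{n/2}/N$. Thus each entry differs between the two oracles with probability at most $p=\poly(n)(2/3)^\ell$. Since $2q\sqrt p=o(1)$, Theorem~\ref{thm:bbbv} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bqp} (completeness)}
The loss is the probability that $\ket y$ gives the outcome $I-\Pi_{h_t}$ in $T$ successive measurements. By Claim~\ref{clm:circuit}, it can be estimated in BQP.

For hardness we use a history state~\cite{KSV}. By~\cite{Aha}, a BQP computation can be written as a circuit $W$ of Hadamard, Toffoli and NOT gates acting on the all-zero state. Conjugate $W^{\mathsf T}Z_1W$ by a Hadamard gate on every qubit to obtain $V$. Then $\langle+|V|+\rangle=1-2\Pr[W\text{ accepts}]$, where $\ket+$ is the uniform superposition.

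Writing $Z=H\cdot\mathrm{NOT}\cdot H$, the circuit $V$ has an even number of Hadamard gates. We can therefore pair each of them with a Hadamard gate on one spare qubit. Now $V=V_R\cdots V_1$ acts on $m$ qubits, and every gate acts on at most three qubits and has entries in $\{0,\pm\frac12,\pm1\}$.

The rows are the tuples $(t,x,e,c)$ with $0\le t\le R$, $x\in\{0,1\}^m$, $e\in\{\pm1\}$ and $c\in\{1,2\}$. Take $s=2$. In each partition below, rows that are not mentioned are singletons and are ignored by $\Pi_h$.
\begin{itemize}
\item For each pair $c,c'$, one partition has the cells $\{(t,x,+1,c),(t,x,-1,c')\}$.
\item For each $t\ge1$ and each assignment to the qubits of $V_t$, one partition has a cell for every $x$ extending that assignment. The cell contains $(t,x,+1,1)$ and $(t,x,+1,2)$. It also contains all rows $(t-1,x',-\mathrm{sign}\,V_t(x,x'),c)$ with $c\le2|V_t(x,x')|$.
\end{itemize}
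The cells of each partition are disjoint and have bounded size, and the indexes have small circuits. There are $J=O(R)$ partitions.

Let $\mathcal K$ be the common kernel of their projections. The first family forces $r(t,x,e,c)=e\,f_t(x)$ for $r\in\mathcal K$, and the second forces $f_t=V_tf_{t-1}$. Label a row by $e$ if $t\in\{0,R\}$, and by $1$ otherwise. For $r\in\mathcal K$, using ordinary Euclidean products on the right,
\[
M\ip yr=4(\mathbf1+V^{\mathsf T}\mathbf1)\cdot f_0,\qquad M\|r\|^2=4(R+1)\,f_0\cdot f_0,\qquad M=4(R+1)2^m .
\]
Maximizing $\ip yr^2/\|r\|^2$ shows that the projection of $y$ onto $\mathcal K$ has squared norm
\begin{equation}\label{eq:limit}
\frac{2+2\langle+|V|+\rangle}{(R+1)^2}.
\end{equation}

It remains to show that cycling through the $J$ partitions approaches this loss quickly. Suppose that $\|\Pi_hr\|\le\zeta$ for all $h$, and put $f_t(x)=r(t,x,+1,1)$. Since cells have bounded size, $r$ is within $O(\zeta)$ of the function $e\,f_t(x)$. In the same normalization, $f_t$ is within $O(\zeta)$ of $V_tf_{t-1}$. The gates are orthogonal, so $r$ is within $\Lambda\zeta$ of $\mathcal K$, where $\Lambda=O(R^2)$.

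Each round fixes $\mathcal K$ pointwise and preserves $\mathcal K^\perp$. Let $r_0\in\mathcal K^\perp$, let $r_j=(I-\Pi_j)r_{j-1}$ be the iterates of one cycle, and put $g_j=\|\Pi_jr_{j-1}\|$. Then $\|\Pi_jr_0\|\le g_j+\|r_0-r_{j-1}\|\le\sum_{i\le J}g_i$ for every $j$. Hence
\[
\|r_0\|^2\le\Lambda^2J\sum_ig_i^2=\Lambda^2J\big(\|r_0\|^2-\|r_J\|^2\big).
\]
Each cycle therefore multiplies the squared norm of the component in $\mathcal K^\perp$ by at most $1-1/(\Lambda^2J)$. After $\poly(R)$ rounds, the loss is within $0.01/(R+1)^2$ of~\eqref{eq:limit}. An estimate to the same accuracy decides whether $W$ accepts.\qed
\end{document}
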